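# Neural Tangent Kernel at Initialization: Square-Root Width Suffices, at a Quadratic Price

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst-case order of the minimum eigenvalue of the neural tangent kernel (NTK) at initialization for smooth feedforward networks of sublinear width. Let $n$ be the number of samples and $\lambda_1$ the minimum eigenvalue of the expected first-layer Gram matrix. For general deterministic inputs, the best known results need width $\widetilde\Omega(n/\lambda_1)$ and give the lower bound $\Omega(\lambda_1)$. We prove that, with at least two hidden layers, width $\widetilde\Omega(\sqrt n/\lambda_1)$ already gives the lower bound $\Omega(\lambda_1^2)$, in every input dimension. Both the square root in the width and the square in the eigenvalue are optimal. In particular, for every such depth and every sufficiently smooth non-affine activation, we construct inputs on which the eigenvalue remains $O(\lambda_1^2)$ at all growing widths $o(n)$. The lower bound comes from following *spectrally capped* Gram matrices through the layers. The upper bound comes from a finite-width effect by which a cluster of inputs imitates derivative information.

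## 1 INTRODUCTION

Many convergence proofs for gradient descent on deep networks start from the *NTK condition*: at initialization, the minimum eigenvalue of the neural tangent kernel (Jacot et al., 2018) is bounded away from zero (Du et al., 2019; Liu et al., 2022). It is therefore of interest to know how narrow a network can be while meeting this condition.

Take $n$ samples and a network with $L=O(1)$ hidden layers of width $m$ and a smooth activation. Banerjee et al. (2023, Theorem 4.1) showed that $m=\widetilde\Omega(n)$ gives $\lambda_{\min}(K_{\rm ntk})\ge c_0\lambda_1$, where $\lambda_1$ is the minimum eigenvalue of the expected first-layer Gram matrix. Their inputs are deterministic. Tsipory et al. (2026) strengthened the probability guarantee, under the explicit condition $m=\Omega(\frac n{\lambda_1}\log\frac n{\lambda_1}\log n)$. A parameter count, however, only rules out $m\ll\sqrt n$. Bombari et al. (2022) reach width $\widetilde\Omega(\sqrt n)$, but for i.i.d. inputs with Lipschitz concentration in dimension $\Omega(\sqrt n)$. This leaves two questions. Does sublinear width suffice when all we know about the inputs is $\lambda_1$? If so, how large an eigenvalue can be guaranteed?

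We answer both. Theorem 4.1 shows that, for $L\ge2$ and the usual scaling of the output layer,

$$m=\widetilde\Omega(\sqrt n/\lambda_1)\quad\Longrightarrow\quad\lambda_{\min}(K_{\rm ntk})\ge c\lambda_1^2 .$$

This saves a factor $\sqrt n$ in width for every value of $\lambda_1$. The same theorem recovers the bound $c\lambda_1$ at linear width.

Theorem 5.1 shows that the square cannot be avoided at any width $o(n)$. Fix a small $\lambda>0$ and let $n$ grow. Over datasets with $\lambda_1\ge\lambda$, the worst case is as follows.

| Width | Worst-case $\lambda_{\min}(K_{\rm ntk})$ |
|---|---|
| $m\ll\sqrt n$ | $0$ |
| $C_\lambda\sqrt n\log^2n\le m=o(n)$ | $\Theta(\lambda^2)$ |
| $m\ge C_\lambda n\log^2n$ | $\Omega(\lambda)$ |

So the NTK condition starts to hold near width $\sqrt n$, while a bound linear in $\lambda_1$ needs linear width.

Proofs at linear width bound the minimum eigenvalue of an activation Gram matrix, and that matrix is singular when $m<n$. We instead cap its large eigenvalues and study the entrywise square of the result. This square can have full rank once $m^2\gtrsim n$, and we show that its minimum eigenvalue loses only a constant factor per layer.

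Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 contains the lower bound, Section 5 its optimality, and Section 6 the conclusions. The lemmas are proved in the supplementary material at the end.

## 2 RELATED WORK

For deep networks on deterministic inputs, Du et al. (2019) obtained the NTK condition at quadratic width for smooth activations. The linear-width results of Banerjee et al. (2023) and Tsipory et al. (2026) are the closest to ours. For deep ReLU networks, Nguyen et al. (2021) treat random inputs and Karhadkar et al. (2024) treat separated inputs on a sphere. Both need a layer of width $\widetilde\Omega(n)$.

A nearly minimal number of parameters is known to suffice for random inputs. Montanari and Zhong (2022) prove this for one hidden layer and Bombari et al. (2022) for deep networks. For equal widths, the latter require $n\log^8n=o(m^2)$ and $m=O(d)$, where $d$ is the input dimension. Madden (2024) shows that, for analytic non-polynomial activations, $O(\sqrt n)$ neurons give a Jacobian of generically full rank. That result gives no bound on the eigenvalue.

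Several of our tools come from earlier work.

- Oymak and Soltanolkotabi (2020) and Nguyen and Mondelli (2020) combine Hermite expansions with matrix Chernoff bounds. Hermite coefficients that depend on the variance, as needed for inhomogeneous activations, appear in Banerjee et al. (2023).
- Our spectral cap is the parallel sum of Anderson and Duffin (1969).
- Lemma A.1 is a matrix form of the leave-one-out stability argument for ridge regression (Bousquet and Elisseeff, 2002; Mourtada and Rosasco, 2022).
- Treating one tensor factor at a time is a familiar device in sketching (Ahle et al., 2020).
- The proof of Lemma 5.1(b) uses a Hessian estimate of the kind introduced by Liu et al. (2020).

## 3 PROBLEM SETUP: DEEP NETWORKS WITH SMOOTH ACTIVATIONS

The inputs $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$, with $n\ge2$, are deterministic and form the rows of $X$. With $m_0=d$ and $m_1=\dots=m_L=m$, the network is

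$$\alpha^{(0)}=\mathbf x,\qquad z^{(l)}=\frac{W^{(l)}\alpha^{(l-1)}}{\sqrt{m_{l-1}}},\qquad\alpha^{(l)}=\phi(z^{(l)}),\qquad f(\theta;\mathbf x)=\frac{\mathbf v^\top\alpha^{(L)}}{\sqrt m},\tag{1}$$

where $\theta=(W^{(1)},\dots,W^{(L)},\mathbf v)$. The NTK $K_{\rm ntk}$ has entries $\langle\nabla_\theta f(\theta;\mathbf x_i),\nabla_\theta f(\theta;\mathbf x_j)\rangle$ and is always evaluated at initialization.

**Assumption 1 (Activation function).** *$|\phi'|\le1$, $\phi'$ is Lipschitz, and $\phi$ is not affine.*

**Assumption 2 (Input scaling).** *For a constant $\varkappa\ge1$ and all $i$, $d/\varkappa\le\|\mathbf x_i\|^2\le\varkappa d$.*

**Assumption 3 (Initialization).** *The entries of the $W^{(l)}$ are i.i.d. $\mathcal N(0,\nu_0^2)$, with $\nu_0>0$ arbitrary. Either $\mathbf v\sim\mathcal N(0,\mathbb I_m)$ independently, or $\mathbf v$ is deterministic with $|v_k|\ge\frac12$ for at least $m/2$ indices $k$.*

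Banerjee et al. (2023) take $\varkappa=1$ and $\phi(0)=0$, and allow any $\mathbf v$. At sublinear width some condition on $\mathbf v$ is necessary, because $\mathbf v=0$ gives an NTK of rank at most $m$.

Let $A^{(l)}$ have rows $\alpha^{(l)}(\mathbf x_i)^\top$, and put $G_l=A^{(l)}(A^{(l)})^\top/m_l$. For a positive semidefinite (PSD) matrix $G$ and a function $\psi$ applied entrywise, define

$$\mathcal S_\psi(G)=\mathbb E_{z\sim\mathcal N(0,\nu_0^2G)}[\psi(z)\psi(z)^\top],\qquad\Sigma=\mathcal S_\phi(G_0),\qquad\lambda_1=\lambda_{\min}(\Sigma).$$

This is the same $\lambda_1$ as in Banerjee et al. (2023). Unless indicated otherwise, $c$ and $C$ are positive constants that depend only on $\phi,\nu_0,L,\varkappa$ and may change from line to line. For example, $c\le\Sigma_{ii}\le C$, so $\lambda_1\le C$ and $\|\Sigma\|\le Cn$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\odot$ for the entrywise product. Parameter gradients are regarded as Euclidean vectors.

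We use three standard facts.

**(F1) Schur product theorem.** For PSD $M$, the map $N\mapsto M\odot N$ preserves the order $\preceq$. In particular, for PSD $N$,
$$\lambda_{\min}(M\odot N)\ge\lambda_{\min}(N)\min_iM_{ii},\qquad\|M\odot N\|\le\|N\|\max_iM_{ii}.$$

**(F2) Hermite expansion.** If $\xi,\xi'$ are jointly standard Gaussian with correlation $t$, then $\mathbb E[\psi_1(\xi)\psi_2(\xi')]=\sum_{k\ge0}\hat\psi_{1,k}\hat\psi_{2,k}t^k$ for square-integrable $\psi_1,\psi_2$. Hats denote coefficients in the orthonormal Hermite basis.

**(F3) Matrix Chernoff bound** (Tropp, 2012, Theorem 1.1). Let $Y_t$ be independent $n\times n$ matrices with $0\preceq Y_t\preceq R\,\mathbb I$ and $\sum_t\mathbb EY_t\succeq\sigma\mathbb I$. Then $\sum_tY_t\succeq\frac\sigma2\mathbb I$ with probability at least $1-ne^{-\sigma/(8R)}$.

A non-affine Lipschitz function is not a polynomial, so it has nonzero Hermite coefficients of arbitrarily high degree. Hence (F1) and (F2) give, for each $k\ge1$, a constant $c_k>0$ such that

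$$\lambda_1\ge c_k\,\lambda_{\min}(G_0^{\odot k})\qquad\text{whenever }\|\mathbf x_i\|^2=d\text{ for all }i.\tag{2}$$

## 4 NEURAL TANGENT KERNEL AT INITIALIZATION

We begin with the main lower bound. The lemmas of this section are proved in Section A.

**Theorem 4.1 (Width $\widetilde\Omega(\sqrt n)$ suffices for the NTK condition).** *Let Assumptions 1–3 hold, with $L\ge2$ and $\lambda_1>0$. For $\delta\in(0,1)$, put $\ell=\log(n+n/\lambda_1)\log(n/\delta)$.*

*(a) If $m\ge C\ell\sqrt n/\lambda_1$, then with probability at least $1-\delta$,*
$$\lambda_{\min}(K_{\rm ntk})\ge c\lambda_1^2.$$

*(b) If $m\ge C\ell\big(\sqrt{n/\lambda_1}+\|\Sigma\|/\lambda_1\big)$, then with probability at least $1-\delta$,*
$$\lambda_{\min}(K_{\rm ntk})\ge c\lambda_1.$$

**Remark 4.1 (Linear width).** Since $\|\Sigma\|\le Cn$, part (b) applies whenever $m\ge C\ell n/\lambda_1$. Under Assumptions 1–3 it therefore contains the linear-width theorem for $L\ge2$. It needs less width when $\|\Sigma\|\ll n$. □

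**Remark 4.2 (Datasets with $\lambda_1=\Omega(1)$).** Suppose $\|\mathbf x_i\|^2=d$ and $|\langle\mathbf x_i,\mathbf x_j\rangle|\le dn^{-a}$ for $i\ne j$, with $a>0$ fixed. Gershgorin's theorem gives $G_0^{\odot k}\succeq\frac12\mathbb I$ for $k\ge2/a$, so $\lambda_1=\Omega(1)$ by (2). For $\delta=1/n$, part (a) then requires $m^2=\Omega(n\log^4n)$, with no relation between $m$ and $d$. Strongly correlated inputs can also have $\lambda_1=\Omega(1)$; see Proposition 5.1. □

The proof is built on the following operation.

**Definition 4.1 (Spectral cap).** For PSD $S$ and $\tau>0$, let
$$[S]_\tau=\tau S(S+\tau\mathbb I)^{-1},\qquad\Lambda_\tau(S)=\lambda_{\min}\big([S]_\tau\odot[S]_\tau\big).$$

Diagonalizing $S$ shows that $0\preceq[S]_\tau\preceq S$ and $[S]_\tau\preceq\tau\mathbb I$. It also shows that, for $t\ge0$,

$$[S+t\mathbb I]_\tau\preceq[S]_\tau+t\mathbb I,\qquad\text{and}\qquad[S]_\tau\succeq\frac S{1+t}\ \text{ if }\|S\|\le t\tau.\tag{3}$$

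Minimizing a quadratic gives

$$u^\top[S]_\tau u=\min_s\big\{s^\top Ss+\tau\|u-s\|^2\big\}.\tag{4}$$

Thus $S\mapsto[S]_\tau$ is monotone and concave. In particular, $[tS]_\tau\succeq t[S]_\tau$ for $t\in[0,1]$.

*Proof of Theorem 4.1.* Let $B_{ik}=v_k\phi'(z_k^{(L)}(\mathbf x_i))$. As $L\ge2$, the derivative of $f(\theta;\mathbf x_i)$ in $W^{(L)}_{kj}$ is $B_{ik}A^{(L-1)}_{ij}/m$. Discarding the other parameters gives
$$K_{\rm ntk}\succeq G_{L-1}\odot\tfrac1mBB^\top.$$
Theorem 4.2 below bounds the right side by $c\mu\mathbb I$ from below, for any $0<\mu\le\Lambda_\tau(\Sigma)$. It requires $m\ge Cw\log(nw)\log(n/\delta)$, where $w=1+n/\tau+\tau/\mu$. It remains to choose $\tau$ and $\mu$.

For (a), take $\tau=\sqrt n\lambda_1$. Since $\tau\ge\lambda_1$, we have $[\Sigma]_\tau\succeq\frac{\lambda_1}2\mathbb I$. So we may take $\mu=\lambda_1^2/4$, and then $w=1+5\sqrt n/\lambda_1\le C\sqrt n/\lambda_1$.

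For (b), take $\tau=\max(\|\Sigma\|,\sqrt{n\lambda_1})$. Then $[\Sigma]_\tau\succeq\Sigma/2$ by (3). By (F1) we may take $\mu=\frac14\lambda_1\min_i\Sigma_{ii}$, and then $w\le C(\sqrt{n/\lambda_1}+\|\Sigma\|/\lambda_1)$.

In both cases $\log(nw)\le C\log(n+n/\lambda_1)$. □

**Theorem 4.2 (Entrywise products of activation Gram matrices).** *Let Assumptions 1–3 hold, with $L\ge2$. Let $\tau>0$, $0<\mu\le\Lambda_\tau(\Sigma)$, $\delta\in(0,1)$ and $w=1+n/\tau+\tau/\mu$. If*
$$m\ge Cw\log(nw)\log(n/\delta),$$
*then with probability at least $1-\delta$,*
$$\Lambda_\tau(G_l)\ge c\mu\quad(1\le l\le L-1),\qquad G_{L-1}\odot\tfrac1mBB^\top\succeq c\mu\,\mathbb I.$$

**Remark 4.3 (The role of the cap).** The term $n/\tau$ is the cost of sampling one factor of an entrywise product at spectral resolution $\tau$. The term $\tau/\mu$ is the cost of the other factor having norm up to $\tau$. Balancing them gives $\sqrt{n/\mu}$. Without the cap, the second factor could have norm of order $n$, and the width would again be linear. □

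*Proof of Theorem 4.2.* The argument has three parts:

1. replacing one capped factor by its empirical version loses only a constant;
2. passing one capped factor through a nonlinearity loses only a constant;
3. applying these two steps to both factors carries the bound through the network.

**1. Sampling one factor.**

**Lemma 4.1 (Sampling inside an entrywise product).** *Let $a_1,\dots,a_k\in\mathbb R^n$ be i.i.d., with $\mathbb E\exp(a_{1,i}^2/\kappa^2)\le2$ for every coordinate $i$. Put $S=\mathbb E\,a_1a_1^\top$ and $\hat S=\frac1k\sum_ja_ja_j^\top$. Let $M$ be deterministic, with*
$$0\preceq M\preceq\tau\mathbb I,\qquad M\odot[S]_\tau\succeq\mu\mathbb I,$$
*where $\mu>0$, and put $w=1+n/\tau+\tau/\mu$. There is $C_\kappa$, depending only on $\kappa$, such that if $k\ge C_\kappa w\log(nw)\log(n/\delta)$, then*
$$M\odot[\hat S]_\tau\succeq\frac\mu{72}\mathbb I$$
*with probability at least $1-\delta$.*

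The conclusion keeps the cap on $\hat S$. This allows $[\hat S]_\tau$ to serve as $M$ in a second application.

**2. Passing through a nonlinearity.**

**Lemma 4.2.** *Let $\psi$ be Lipschitz and nonconstant, and let $\mathcal J\subset(0,\infty)$ be a compact interval. There is $c_*>0$, depending only on $\psi,\nu_0,\mathcal J$, such that*
$$\lambda_{\min}\big(M\odot[\mathcal S_\psi(G)]_\tau\big)\ge c_*\lambda_{\min}\big(M\odot[G]_\tau\big)$$
*for all $\tau>0$, all PSD $M$, and all PSD $G$ with diagonal entries in $\mathcal J$. Consequently, $\Lambda_\tau(\mathcal S_\psi(G))\ge c_*^2\Lambda_\tau(G)$.*

**3. Induction over the layers.** Put $\delta'=\delta/(3L)$. We apply Lemma 4.1 with failure probability $\delta'$ and with constant multiples of $\mu$. These changes affect its sample size by a constant factor, so the assumption on $m$ covers every application.

Fix $1\le l\le L-1$ and condition on $W^{(1)},\dots,W^{(l-1)}$. Write $\Sigma_l=\mathcal S_\phi(G_{l-1})$. Suppose that

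$$\text{the diagonal entries of }G_{l-1}\text{ lie in }\mathcal J_{l-1},\qquad\Lambda_\tau(\Sigma_l)\ge c'_l\mu,\tag{5}$$

for a constant $c_l'>0$ and a constant compact interval $\mathcal J_{l-1}\subset(0,\infty)$. This holds for $l=1$ by hypothesis.

The columns of $A^{(l)}$ are conditionally i.i.d. with second moment $\Sigma_l$. Since $|\phi(t)|\le|\phi(0)|+|t|$, they satisfy the moment condition of Lemma 4.1 with a constant $\kappa$. The function $s\mapsto\mathbb E_{\xi\sim\mathcal N(0,1)}\phi(\nu_0\sqrt s\,\xi)^2$ is continuous and positive, so $c\le(\Sigma_l)_{ii}\le C$. By Bernstein's inequality, $(G_l)_{ii}/(\Sigma_l)_{ii}\in[\frac12,\frac32]$ for all $i$, except with probability $2ne^{-cm}\le\delta'$. This defines $\mathcal J_l$.

Take two disjoint sets of $\lfloor m/2\rfloor$ columns, with empirical second moments $G'$ and $G''$. Lemma 4.1 with $M=[\Sigma_l]_\tau$ gives
$$[\Sigma_l]_\tau\odot[G']_\tau\succeq\frac{c'_l\mu}{72}\mathbb I.$$
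Condition on the first set and apply the lemma to the second, with $M=[G']_\tau$:
$$[G']_\tau\odot[G'']_\tau\succeq\frac{c'_l\mu}{72^2}\mathbb I.$$
Both $G'/3$ and $G''/3$ are $\preceq G_l$. Hence, except with conditional probability $3\delta'$, the diagonal entries of $G_l$ lie in $\mathcal J_l$ and
$$\Lambda_\tau(G_l)\ge\frac{c'_l\mu}{9\cdot72^2}.$$
Lemma 4.2 with $\psi=\phi$ now gives (5) for $l+1$.

For the last hidden layer, let $\mathcal K=\{k:|v_k|\ge\frac12\}$. For Gaussian $\mathbf v$, Hoeffding's inequality gives $|\mathcal K|\ge m/2$ except with probability $e^{-m/40}\le\delta'$. Condition on such a $\mathbf v$ and on the first $L-1$ layers.

The vectors $(\phi'(z_k^{(L)}(\mathbf x_i)))_{i\le n}$, $k\in\mathcal K$, are i.i.d., have entries in $[-1,1]$, and have second moment $\mathcal S_{\phi'}(G_{L-1})$. Let $\dot G$ be their empirical second moment. Since $\phi'$ is Lipschitz and nonconstant, Lemma 4.2 gives
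$$[G_{L-1}]_\tau\odot[\mathcal S_{\phi'}(G_{L-1})]_\tau\succeq c\mu\mathbb I.$$
Lemma 4.1 then gives $[G_{L-1}]_\tau\odot[\dot G]_\tau\succeq c\mu\mathbb I$, except with probability $\delta'$.

Finally, $G_{L-1}\succeq[G_{L-1}]_\tau$ and $\frac1mBB^\top\succeq\frac18\dot G\succeq\frac18[\dot G]_\tau$, so (F1) gives the last claim. The total failure probability is at most $(3L-1)\delta'\le\delta$. □

## 5 THE PRICE OF SUBLINEAR WIDTH

We now show that neither the exponent of $n$ in the width nor the exponent of $\lambda_1$ in the eigenvalue can be improved in Theorem 4.1(a). The first is a matter of counting.

**Proposition 5.1 (Square-root width and two hidden layers are needed).** *Let Assumption 1 hold and let $k,s\ge2$ be integers. There are $n=s^k$ inputs with $\|\mathbf x_i\|^2=d=ks$ and $\lambda_1\ge c_kk^{-k}$ for which $K_{\rm ntk}$ is singular at every $\theta$ in each of these cases:*

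- *$k=2$ and $m<\sqrt n/(L+2)$;*
- *$L=1$ and $m<n^{1-1/k}/(k+1)$.*

*Proof.* Let $\mathbf x/\sqrt d$ range over the vectors $(e_{i_1},\dots,e_{i_k})/\sqrt k\in(\mathbb R^s)^k$. The $k$-th tensor power of each of them has a coordinate equal to $k^{-k/2}$ that vanishes for all the others. So $G_0^{\odot k}\succeq k^{-k}\mathbb I$, and (2) applies. The rank of $K_{\rm ntk}$ is at most $dm+(L-1)m^2+m$, which is less than $n$ in both cases. □

**Theorem 5.1 (The square is unavoidable at width $o(n)$).** *Let Assumptions 1 and 3 hold, with $\mathbf v$ Gaussian and $L\ge2$. Let $\phi\in C^5$ have bounded derivatives of orders $1$ to $5$. There are $\epsilon_0,c,C>0$, depending only on $\phi,\nu_0,L$, with the following property. For each $\epsilon\in(0,\epsilon_0]$ and $n\ge5$ there are $n$ inputs with $\|\mathbf x_i\|^2=d=n+1$ and*
$$c\epsilon^4\le\lambda_1\le C\epsilon^4$$
*such that, for fixed $\epsilon$, any widths $m=m(n)\to\infty$ with $m/n\to0$, and any $\delta\in(0,1)$,*
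$$\limsup_{n\to\infty}\ \mathbb P\big(\lambda_{\min}(K_{\rm ntk})>C\lambda_1^2/\delta\big)\le\delta.$$

**Remark 5.1.** The theorem covers tanh, sigmoid and softplus. Taking $\epsilon$ small shows that a bound $\lambda_{\min}(K_{\rm ntk})\ge c_0\lambda_1$, with $c_0$ independent of the data, cannot hold at width $o(n)$. For that conclusion, the dependence on $n$ in Banerjee et al. (2023) is therefore optimal up to logarithms. □

**Remark 5.2 (The mechanism).** We place one input halfway between two clusters, at distance about $\epsilon$ from each. Interpolating linearly between the clusters predicts its gradient with error $\epsilon^2$, which matches $\lambda_1\asymp\epsilon^4$. When $n\gg m$, however, $W^{(1)}$ maps each cluster to a cloud that samples every direction of $\mathbb R^m$. Weighted averages over the cloud then supply derivatives as well as values. Cubic interpolation reduces the error to $\epsilon^4$, and the eigenvalue to $\epsilon^8$. □

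*Proof of Theorem 5.1.* The lemmas used below are proved in Section B.

**1. The dataset.** Let $\epsilon_0\le\frac12$ and put
$$p(t)=e_1\cos t+e_2\sin t,\qquad p_\pm=p(\pm\epsilon),\qquad r=\epsilon^2,\qquad\rho=\sqrt{1-r^2}.$$
Split $\{1,\dots,n-1\}$ into sets $I_+$ and $I_-$ whose sizes differ by at most one. Let $\mathbf x_i=\sqrt d\,\bar x_i$, where
$$\bar x_i=\rho p_\pm+re_{i+2}\quad(i\in I_\pm),\qquad\bar x_n=p(0).$$

For distinct $i,j\in I_+$, the Lipschitz property gives $\lambda_1\le\frac12(e_i-e_j)^\top\Sigma(e_i-e_j)\le\nu_0^2r^2$.

For the lower bound, write $u^\top G_0^{\odot2}u=\|T\|_F^2$ with $T=\sum_iu_i\bar x_i\bar x_i^\top$. For $i<n$, the entries $(1,i+2)$ and $(2,i+2)$ of $T$ contribute $\rho^2r^2u_i^2$. Let $q_\pm$ be unit vectors in $\mathrm{span}(e_1,e_2)$ orthogonal to $p_\pm$. The upper left $2\times2$ block of $T$ contributes at least $(q_+^\top Tq_-)^2=u_n^2\sin^4\epsilon$. By (2), $\lambda_1\ge c\epsilon^4$.

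**2. The layers above the first.** For a first-layer preactivation $y\in\mathbb R^m$, put $\mathbf a(y)=\phi(y)/\sqrt m$. For $\mathbf a\in\mathbb R^m$, let $\tilde f(\mathbf a)$ be the network output when $\alpha^{(1)}=\sqrt m\,\mathbf a$. Define
$$F(\mathbf a)=\nabla_{(W^{(2)},\dots,W^{(L)},\mathbf v)}\tilde f(\mathbf a),\qquad\beta(\mathbf a)=\nabla_{\mathbf a}\tilde f(\mathbf a),\qquad H=(F,\beta/\sqrt m).$$
For an input $\mathbf x=\sqrt d\,\bar x$ and $y=W^{(1)}\bar x$, the chain rule gives

$$\nabla_\theta f(\theta;\mathbf x)=\big(F(\mathbf a(y)),\ \Gamma(y)\bar x^\top\big),\qquad\Gamma(y)=\frac{\phi'(y)\odot\beta(\mathbf a(y))}{\sqrt m},\tag{6}$$

with the $W^{(1)}$ block written last. Put $\hat W^{(l)}=W^{(l)}/\sqrt m$ and $D_l=\mathrm{diag}(\phi'(z^{(l)}))$. Then $\beta=J^\top\mathbf v$, where $J(\mathbf a)=D_L\hat W^{(L)}\cdots D_2\hat W^{(2)}$.

**Lemma 5.1 (Regularity of the upper layers).**

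*(a) Let $\mathbf a$ be deterministic, and let $\partial$ be a composition of at most four derivatives along deterministic unit vectors (possibly none). For every $q\ge1$, the $L^q$ norms of $\|\partial H(\mathbf a)\|$ and $\partial\tilde f(\mathbf a)$ are at most $C_q(1+\|\mathbf a\|)$, uniformly in $m$.*

*(b) Let $y\sim\mathcal N(0,\nu_0^2\mathbb I_m)$ be independent of the upper weights, and let $V_j=(\partial_j^2H)(\mathbf a(y))$. Then $\mathrm{Var}\langle V_1,V_2\rangle\to0$ as $m\to\infty$.*

*(c) Let $(y_j,y_j')$ be i.i.d. centered Gaussian pairs with variances $\nu_0^2$ and correlation $t$, independent of the upper weights. Then $\langle J(\mathbf a(y))e_1,J(\mathbf a(y'))e_1\rangle\to\chi(t)$ in $L^1$, where $\chi$ is deterministic and continuous, and $\chi(1)>0$.*

We choose $\epsilon_0$ so small that $\chi(\rho^2)>0$.

**3. What the clusters span.** Let $\mathcal V$ be the span of the gradients at $\mathbf x_1,\dots,\mathbf x_{n-1}$. Testing $K_{\rm ntk}$ on vectors with last coordinate $1$ gives

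$$\lambda_{\min}(K_{\rm ntk})\le\mathrm{dist}\big(\nabla_\theta f(\theta;\mathbf x_n),\mathcal V\big)^2.\tag{7}$$

Call a sequence of random vectors *reachable* if its distance to $\mathcal V$ tends to zero in probability. Linear combinations of reachable sequences, with fixed coefficients, are reachable. In these limits $\epsilon$ is fixed, and constants in $O(\cdot)$ may depend on it.

Let $\mathcal G$ be the $\sigma$-field generated by the upper weights and the first two columns of $W^{(1)}$. Let $g\sim\mathcal N(0,\nu_0^2\mathbb I_m)$ be independent of all weights, and let $\mathbb E_g$ denote integration over $g$ alone. Put
$$\vartheta(t)=W^{(1)}p(t),\qquad y(t)=\rho\,\vartheta(t)+rg.$$

**Lemma 5.2 (Averaging over a cluster).** *Let $h$ be a real function of $g$ and of the variables generating $\mathcal G$, with $\mathbb Eh^4=O(m^2)$. For either sign, with $y=y(\pm\epsilon)$, the vector*
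$$\big(\mathbb E_g[hF(\mathbf a(y))],\ \rho\,\mathbb E_g[h\Gamma(y)]\,p_\pm^\top\big)$$
*is reachable.*

**Lemma 5.3 (Cancelling the first-layer block).** *Let $\zeta\in\mathbb R^m$ be $\mathcal G$-measurable, with $\max_j\mathbb E\zeta_j^4=O(1)$. Then $(0,\zeta p_\pm^\top/\sqrt m)$ is reachable for either sign.*

**4. Cubic interpolation.** Let $\Phi(t)=\mathbb E_gF(\mathbf a(y(t)))$ and $\bar\Gamma(t)=\mathbb E_g\Gamma(y(t))$. The integrands and their derivatives grow polynomially in $g$, so we may differentiate under $\mathbb E_g$.

Apply Lemma 5.2 with $h=1$ and with $h=\rho\langle\vartheta'(\pm\epsilon),g\rangle/(r\nu_0^2)$. Using Gaussian integration by parts for the second choice, we find that
$$\big(\Phi(\pm\epsilon),\rho\bar\Gamma(\pm\epsilon)p_\pm^\top\big)\qquad\text{and}\qquad\big(\Phi'(\pm\epsilon),\rho\bar\Gamma'(\pm\epsilon)p_\pm^\top\big)$$
are reachable.

We have $\sqrt m\,\Gamma_j(y)=\phi'(y_j)\,\partial_j\tilde f(\mathbf a(y))$. By Lemma 5.1(a), applied conditionally on $W^{(1)}$ and $g$, the coordinates of $\sqrt m\,\bar\Gamma(\pm\epsilon)$, $\sqrt m\,\bar\Gamma'(\pm\epsilon)$ and $\sqrt m\,\Gamma(\vartheta(0))$ have bounded fourth moments. Also $p(0)=(p_++p_-)/(2\cos\epsilon)$. Lemma 5.3 therefore shows that

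$$(\Phi(\pm\epsilon),0),\qquad(\Phi'(\pm\epsilon),0),\qquad\big(0,\Gamma(\vartheta(0))p(0)^\top\big)\quad\text{are reachable.}\tag{8}$$

Define also $\Psi(s)=\mathbb E_gF\big(\mathbf a(\vartheta(0)\cos s+g\sin s)\big)$. Along the curves defining $\Phi$ and $\Psi$, each preactivation coordinate and each of its derivatives is a centered Gaussian of variance at most $\nu_0^2$. So the norms of $\mathbf a$ and of its first four derivatives have bounded moments. The chain rule and Lemma 5.1(a) give
$$\mathbb E\|\Phi^{(4)}(t)\|^2+\mathbb E\|\Psi''(s)\|^2\le C,$$
with $C$ independent of $s,t,m$ and $\epsilon$.

The function $\Psi$ is even, $\Psi(0)=F(\mathbf a(\vartheta(0)))$, and $\Psi(\arcsin r)=\Phi(0)$. Hence $\mathbb E\|\Psi(0)-\Phi(0)\|^2\le Cr^4=C\epsilon^8$.

Every polynomial $P$ of degree at most three satisfies
$$P(0)=\tfrac12\big(P(\epsilon)+P(-\epsilon)\big)-\tfrac\epsilon4\big(P'(\epsilon)-P'(-\epsilon)\big).$$
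Taylor's formula with integral remainder therefore gives
$$F(\mathbf a(\vartheta(0)))=\tfrac12\big(\Phi(\epsilon)+\Phi(-\epsilon)\big)-\tfrac\epsilon4\big(\Phi'(\epsilon)-\Phi'(-\epsilon)\big)+E,\qquad\mathbb E\|E\|^2\le C\epsilon^8.$$

By (6) and (8), $\nabla_\theta f(\theta;\mathbf x_n)-(E,0)$ is reachable. By (7), $\lambda_{\min}(K_{\rm ntk})$ is at most $2\|E\|^2$ plus a term that tends to zero in probability. Markov's inequality and $\epsilon^8\le C\lambda_1^2$ finish the proof. □

## 6 CONCLUSIONS

For smooth networks with at least two hidden layers, the NTK condition holds at width $\widetilde\Omega(\sqrt n/\lambda_1)$ on arbitrary suitably scaled inputs. Between square-root and linear width, the worst-case minimum eigenvalue has order $\lambda_1^2$, and a guarantee of order $\lambda_1$ requires linear width. We have not tracked the dependence of the constants on depth, and we do not claim that the logarithms or the factor $1/\lambda_1$ in the width are optimal. Our results concern initialization only; keeping the NTK condition during training requires further arguments.

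# Supplementary Material

## A NEURAL TANGENT KERNEL AT INITIALIZATION

### A.1 PROOF OF LEMMA 4.1

We first prove a bound in expectation that does not depend on the dimension.

**Lemma A.1.** *Let $Z_1,\dots,Z_b$ be i.i.d. PSD operators on a Euclidean space, with $\|Z_j\|\le b$. Let $\hat Z=\frac1b\sum_jZ_j$ and $\bar Z=\mathbb EZ_1$. Then $\mathbb E\,[\hat Z]_1\succeq\frac16[\bar Z]_1$.*

*Proof.* Fix $u$. Put $R_j=(\mathbb I+\hat Z-Z_j/b)^{-1}$, $s_j=R_ju$ and $s=(\mathbb I+\hat Z)^{-1}u$. The vector $s$ attains the minimum in (4) for $[\hat Z]_1$, and
$$s_j=s+R_jZ_js/b.$$
Since $\|R_j\|\le1$ and $\|Z_j\|\le b$,
$$\|Z_j^{1/2}s_j\|\le2\|Z_j^{1/2}s\|,\qquad\|s_j-s\|\le\|Z_j^{1/2}s\|.$$
The vector $s_j$ is independent of $Z_j$. Using it as a candidate in (4) gives
$$u^\top[\bar Z]_1u\le\mathbb E\big(s_j^\top Z_js_j+\|u-s_j\|^2\big)\le\mathbb E\big(6\,s^\top Z_js+2\|u-s\|^2\big).$$
The average of the right side over $j$ is at most $6\,\mathbb E\,u^\top[\hat Z]_1u$. □

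*Truncation.* Let $t^2=C'_\kappa\log(nw)$. Put $\tilde a_j=a_j\mathbf 1\{\|a_j\|_\infty\le t\}$ and $\tilde S=\mathbb E\,\tilde a_1\tilde a_1^\top$. The moment condition gives $\mathbb Ea_{1,i}^4\le2\kappa^4$ and $\mathbb P(\|a_1\|_\infty>t)\le2ne^{-t^2/\kappa^2}$. By Cauchy–Schwarz, for $C'_\kappa$ large enough,
$$\|S-\tilde S\|\le\mathrm{tr}(S-\tilde S)\le2\kappa^2n^{3/2}e^{-t^2/(2\kappa^2)}\le\frac1{2w}\le\frac\mu{2\tau}.$$
Monotonicity, (3) and $M_{ii}\le\tau$ give $M\odot[\tilde S]_\tau\succeq\frac\mu2\mathbb I$. Therefore

$$\big[M\odot[\tilde S]_\tau\big]_\mu\succeq\frac\mu3\mathbb I.\tag{9}$$

*Writing two nested caps as one.* Give the space of pairs $(s,R)\in\mathbb R^n\times\mathbb R^{n\times n}$ the Euclidean norm
$$|(s,R)|^2=\mu\|s\|^2+\tau\|R\|_F^2.$$
Put $U_s=\mathrm{diag}(s)M^{1/2}$. For PSD $Q$, let $Z(Q)$ be the PSD operator on this space whose quadratic form is
$$q_Q(s,R)=\mathrm{tr}\big((U_s-R)^\top Q(U_s-R)\big).$$
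It depends linearly on $Q$.

We have $s^\top(M\odot[Q]_\tau)s=\mathrm{tr}(U_s^\top[Q]_\tau U_s)$. Apply (4) to the outer cap and then to each column of $U_s$. With the inner product of the new space, this gives

$$u^\top\big[M\odot[Q]_\tau\big]_\mu u=\min_{s,R}\big\{q_Q(s,R)+|(u,0)-(s,R)|^2\big\}=\big\langle(u,0),[Z(Q)]_1(u,0)\big\rangle.\tag{10}$$

If $\|a\|_\infty\le t$, then by Cauchy–Schwarz,
$$q_{aa^\top}(s,R)=\|M^{1/2}(a\odot s)-R^\top a\|^2\le t^2\big(\sqrt\tau\|s\|+\sqrt n\|R\|_F\big)^2\le t^2w\,|(s,R)|^2.$$
Thus $\|Z(\tilde a_j\tilde a_j^\top)\|\le b$, where $b=\lceil t^2w\rceil$.

*From expectation to high probability.* Form $T=\lfloor k/b\rfloor$ disjoint groups of $b$ samples. For $C_\kappa$ large enough, $T\ge144\log(n/\delta)$. Let $\hat S_i$ be the average of $\tilde a_j\tilde a_j^\top$ over group $i$, and put
$$Y_i=\big[M\odot[\hat S_i]_\tau\big]_\mu.$$
These matrices are independent, and $0\preceq Y_i\preceq\mu\mathbb I$. Lemma A.1, (10) and (9) give $\mathbb EY_i\succeq\frac\mu{18}\mathbb I$. By (F3), $\sum_iY_i\succeq\frac{T\mu}{36}\mathbb I$ except with probability $ne^{-T/144}\le\delta$.

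Since $k\le2Tb$, we have $\hat S\succeq\frac1{2T}\sum_i\hat S_i$. Monotonicity and concavity of the cap, together with (F1), yield
$$M\odot[\hat S]_\tau\succeq\frac1{2T}\sum_iM\odot[\hat S_i]_\tau\succeq\frac1{2T}\sum_iY_i\succeq\frac\mu{72}\mathbb I.\qquad\square$$

### A.2 PROOF OF LEMMA 4.2

Write $G=ERE$, where $E=\mathrm{diag}(\sqrt{G_{ii}})$ and $R$ is a correlation matrix. Let $\Delta_k$ be the diagonal matrix whose $i$-th entry is the $k$-th Hermite coefficient of $\xi\mapsto\psi(\nu_0\sqrt{G_{ii}}\,\xi)$. Apply (F2) and drop the term $k=0$:
$$\mathcal S_\psi(G)=\sum_{k\ge0}\Delta_kR^{\odot k}\Delta_k\succeq G\odot P,\qquad P=\sum_{k\ge1}E^{-1}\Delta_kR^{\odot(k-1)}\Delta_kE^{-1}.$$
Here $R^{\odot0}$ is the all-ones matrix. The matrix $P$ is PSD, with
$$P_{ii}=\mathrm{Var}\big(\psi(\nu_0\sqrt{G_{ii}}\,\xi)\big)/G_{ii}.$$
This is a continuous positive function of $G_{ii}\in\mathcal J$. So $0<p_{\min}\le P_{ii}\le p_{\max}$, for constants depending only on $\psi,\nu_0,\mathcal J$.

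Let $N=[G]_\tau\odot P$. By (F1), $N\preceq\mathcal S_\psi(G)$ and $\|N\|\le p_{\max}\tau$. By monotonicity and (3),
$$[\mathcal S_\psi(G)]_\tau\succeq[N]_\tau\succeq N/(1+p_{\max}).$$
Using (F1) again,
$$M\odot[\mathcal S_\psi(G)]_\tau\succeq\frac{(M\odot[G]_\tau)\odot P}{1+p_{\max}}\succeq\frac{p_{\min}}{1+p_{\max}}\lambda_{\min}(M\odot[G]_\tau)\,\mathbb I.$$
For the last claim of the lemma, apply this first with $M=[\mathcal S_\psi(G)]_\tau$ and then with $M=[G]_\tau$. □

## B THE PRICE OF SUBLINEAR WIDTH

We use two more standard facts. The norms $\|\hat W^{(l)}\|$, $l\ge2$, have moments of every order bounded uniformly in $m$. For a standard Gaussian vector $\xi$ and a locally Lipschitz function $Q$, the Poincaré inequality states that $\mathrm{Var}\,Q(\xi)\le\mathbb E\|\nabla Q(\xi)\|^2$.

### B.1 PROOF OF LEMMA 5.1

Define $b^{(L)}=D_L\mathbf v$ and $b^{(l)}=D_l(\hat W^{(l+1)})^\top b^{(l+1)}$. The blocks of $H$ are

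$$\frac{\alpha^{(L)}}{\sqrt m},\qquad\frac{b^{(l)}(\alpha^{(l-1)})^\top}m\quad(2\le l\le L),\qquad\frac\beta{\sqrt m}=\frac{(\hat W^{(2)})^\top b^{(2)}}{\sqrt m}.\tag{11}$$

**(a)** Let $l\ge2$. Given the earlier layers, each coordinate of $\partial z^{(l)}$ is a centered Gaussian with variance $\nu_0^2\|\partial\alpha^{(l-1)}\|^2/m$. A derivative of positive order of $\alpha^{(l)}_k$ is a finite sum of products of bounded derivatives of $\phi$ and positive-order derivatives of $z_k^{(l)}$.

Start from $\alpha^{(1)}=\sqrt m\,\mathbf a$ and use induction on $l$. For $l\ge2$, all positive-order derivatives of $z_k^{(l)}$ and $\alpha_k^{(l)}$ then have $L^q$ norm at most $C_q$. The same holds for $\phi'(z_k^{(l)})$ and its derivatives up to order four. The undifferentiated $\alpha_k^{(l)}$ has $L^q$ norm at most $C_q(1+\|\mathbf a\|)$.

Given the hidden layers, $\partial\tilde f$ is a centered Gaussian with variance $\|\partial\alpha^{(L)}\|^2/m$. This proves the claim for $\tilde f$.

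The vector $\partial b^{(l)}$ is a finite sum of terms $P\mathbf v$. Each $P$ is independent of $\mathbf v$ and is a product of matrices $(\hat W^{(l')})^\top$ and $s\le L$ diagonal matrices $\Delta_i$, each of which is some $D_{l'}$ or a derivative of it. Hölder's inequality for Schatten norms gives
$$\frac{\|P\|_F}{\sqrt m}\le\prod_{l'>l}\|\hat W^{(l')}\|\prod_{i=1}^s\Big(\frac1m\sum_k|(\Delta_i)_{kk}|^{2s}\Big)^{1/(2s)}.$$
The right side has bounded moments, and $\mathbb E_{\mathbf v}\|P\mathbf v\|^q\le C_q\|P\|_F^q$. So $\|\partial b^{(l)}\|/\sqrt m$ has bounded moments. The claim for $H$ follows from (11), the product rule and Hölder's inequality.

**(b)** Fix a deterministic $u$ with $\|u\|\le1$. Regard $H(\mathbf a(y)+u)$ as a function of the Gaussian vector $(y,W^{(2)},\dots,W^{(L)},\mathbf v)$. Let $N$ be the maximum of
$$1,\qquad\|\mathbf v\|_\infty,\qquad\|\alpha^{(l)}\|/\sqrt m\ \ (l\ge1),\qquad\|\hat W^{(l)}\|,\ \ \|(\hat W^{(l)})^\top b^{(l)}\|_\infty\ \ (l\ge2).$$
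Given all variables except $\mathbf v$, each coordinate of $(\hat W^{(l)})^\top b^{(l)}$ is a centered Gaussian with standard deviation at most $\prod_{l'\ge l}\|\hat W^{(l')}\|$. Hence the $L^q$ norm of $N$ is at most $C_q\sqrt{\log m}$. Note also that $\|b^{(l)}\|\le N\sqrt m$.

Let a dot denote the derivative along any unit direction of the Gaussian vector. Then
$$\|\dot\alpha^{(1)}\|\le1,\qquad\|\dot\alpha^{(l)}\|\le\|\dot z^{(l)}\|\le N+N\|\dot\alpha^{(l-1)}\|,\qquad\|\dot b^{(L)}\|\le1+CN\|\dot z^{(L)}\|,$$
$$\|\dot b^{(l)}\|\le CN\|\dot z^{(l)}\|+N+N\|\dot b^{(l+1)}\|,\qquad\|\dot\beta\|\le N+N\|\dot b^{(2)}\|.$$
By (11), $\|\dot H\|\le CN^C/\sqrt m$. The Poincaré inequality and (a) now give, for $\|u\|,\|u'\|\le1$,

$$\mathrm{Var}\big\langle H(\mathbf a(y)+u),H(\mathbf a(y)+u')\big\rangle\le C(\log m)^C/m.\tag{12}$$

For $t\in(0,1]$ and $\mathbf a=\mathbf a(y)$, put
$$V_j^t=t^{-2}\big(H(\mathbf a+te_j)+H(\mathbf a-te_j)-2H(\mathbf a)\big).$$
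By (a) and Taylor's formula, $V_j-V_j^t$ has $L^4$ norm at most $Ct^2$. Together with (12), this bounds the standard deviation of $\langle V_1,V_2\rangle$ by $Ct^2+Ct^{-4}(\log m)^C/\sqrt m$. Let $m\to\infty$ and then $t\to0$.

**(c)** Primes refer to $y'$. Put $u^{(1)}=u'^{(1)}=e_1$ and $u^{(l)}=D_l\hat W^{(l)}u^{(l-1)}$, and define $u'^{(l)}$ likewise. We claim that the Gram matrix of
$$\alpha^{(l)}/\sqrt m,\quad\alpha'^{(l)}/\sqrt m,\quad u^{(l)},\quad u'^{(l)}$$
converges in probability to a deterministic block-diagonal matrix with two $2\times2$ blocks. For $l=1$ this follows from the law of large numbers.

Suppose the claim holds for $l-1$. Applying the rows of $W^{(l)}$ to the four vectors gives $m$ conditionally i.i.d. Gaussian vectors $(Z_l,Z_l',T,T')$. Their covariance is $\nu_0^2$ times the previous Gram matrix. The new Gram matrix is the empirical second moment of
$$\big(\phi(Z_l),\ \phi(Z_l'),\ \phi'(Z_l)T,\ \phi'(Z_l')T'\big).$$
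It converges by Chebyshev's inequality and the continuity of Gaussian expectations in the covariance. In the limit, $(T,T')$ is centered and independent of $(Z_l,Z'_l)$, so the off-diagonal blocks vanish. This proves the claim.

With expectations taken under the limiting laws, it follows that
$$\langle u^{(L)},u'^{(L)}\rangle\to\chi(t)=\prod_{l=2}^L\nu_0^2\,\mathbb E[\phi'(Z_l)\phi'(Z_l')].$$
The convergence holds in $L^1$ because $\|J\|$ has bounded moments. The limiting covariances are continuous in $t$. At $t=1$, $Z_l=Z_l'$ has positive variance, so $\chi(1)>0$. □

### B.2 PROOF OF LEMMA 5.2

The vectors $g_i=W^{(1)}e_{i+2}$, $i\in I_\pm$, are i.i.d. copies of $g$ and are independent of $\mathcal G$. Put $y_i=\rho\vartheta(\pm\epsilon)+rg_i$. By (6), $\mathcal V$ contains
$$\frac1{|I_\pm|}\sum_{i\in I_\pm}h(g_i)\big(F(\mathbf a(y_i)),\ \rho\Gamma(y_i)p_\pm^\top\big)+\frac r{|I_\pm|}\sum_{i\in I_\pm}h(g_i)\big(0,\ \Gamma(y_i)e_{i+2}^\top\big).$$
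Given $\mathcal G$, the first sum is an i.i.d. average whose mean is the vector in the lemma. The terms of the second sum are orthogonal to each other and to the first sum. Since $\|F\|^2+\|\Gamma\|^2\le\|H\|^2$, the mean squared error is at most $\mathbb E[h^2\|H\|^2]/|I_\pm|$. By Cauchy–Schwarz and Lemma 5.1(a), this is $O(m/n)$, which tends to zero. □

### B.3 PROOF OF LEMMA 5.3

We treat the sign $+$; the other is identical. Write $y^0=\rho\vartheta(\epsilon)$, $y=y^0+rg$, $\mathbf a=\mathbf a(y)$ and $\bar\beta=\mathbb E_g\beta(\mathbf a)$. The vector $y$ has law $\mathcal N(0,\nu_0^2\mathbb I_m)$ and is independent of the upper weights.

*Step 1: a weight that detects $\phi'$ and annihilates $\phi$.* The functions $1,\phi,\phi'$ are linearly independent. Otherwise $\phi'$ would be an affine function of $\phi$, so $\phi'(s)=\phi'(0)e^{ks}$ for some real $k$. As $\phi'$ is bounded, $\phi$ would then be affine.

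The three functions are therefore independent on some compact interval. So there is a bounded, compactly supported $\omega$ with
$$\int\omega=\int\omega\phi=0,\qquad\int\omega\phi'=1.$$
Put $\kappa=\int\omega\phi^2$.

Call a $\mathcal G$-measurable vector $\gamma\in\mathbb R^m$ *admissible* if, for some constant $R_0$ independent of $n$,
$$\|\gamma\|_\infty\le R_0,\qquad\sum_j\gamma_j=0,\qquad\gamma_j=0\text{ whenever }|y_j^0|>R_0.$$
For such $\gamma$, let
$$h=\sum_j\gamma_j\frac{\omega(y_j)}{\varrho(y_j-y_j^0)},$$
where $\varrho$ is the density of $\mathcal N(0,r^2\nu_0^2)$. Given $\mathcal G$, the summands are independent, centered and uniformly bounded. So $\mathbb Eh^4=O(m^2)$.

Let $y^{j\to s}$ be $y$ with its $j$-th coordinate replaced by $s$. For any function $Q$ of polynomial growth,

$$\mathbb E_g[hQ(y)]=\mathbb E_g[\mathcal DQ],\qquad\mathcal DQ:=\sum_j\gamma_j\int\omega(s)Q(y^{j\to s})\,ds.\tag{13}$$

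We apply $\mathcal D$ to $H$ and $\beta$ by composing them with $\mathbf a(\cdot)$.

*Step 2: for admissible $\gamma$, the vector $(0,(\gamma\odot\bar\beta)p_+^\top/\sqrt m)$ is reachable.* We have
$$\mathbf a(y^{j\to s})=\mathbf a+\Delta_j(s)e_j/\sqrt m,\qquad\Delta_j(s)=\phi(s)-\phi(y_j).$$
The integrals of $1$, $\Delta_j$ and $\Delta_j^2$ against $\omega$ are $0$, $0$ and $\kappa$. Taylor's formula and Lemma 5.1(a), applied conditionally on $y$, give
$$\int\omega(s)H(\mathbf a(y^{j\to s}))\,ds=\frac\kappa{2m}V_j+E_j,\qquad\mathbb E\|E_j\|=O(m^{-3/2}),$$
where $V_j=\partial_j^2H(\mathbf a)$.

By symmetry among the first-layer neurons, $\langle V_j,V_k\rangle$ has the same law for all $j\ne k$. Call its mean $\bar V$. Because $\sum_j\gamma_j=0$,
$$\Big\|\frac1m\sum_j\gamma_jV_j\Big\|^2=\frac1{m^2}\sum_{j,k}\gamma_j\gamma_k\big(\langle V_j,V_k\rangle-\bar V\big)\le\frac{R_0^2}{m^2}\sum_{j,k}\big|\langle V_j,V_k\rangle-\bar V\big|.$$
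The right side does not involve $\gamma$. Its expectation tends to zero, by Lemma 5.1(b) for $j\ne k$ and Lemma 5.1(a) for $j=k$. Hence

$$\mathbb E\|\mathcal DH\|\to0.\tag{14}$$

For the $k$-th coordinate of $\Gamma$, separating the term $j=k$ gives
$$\sqrt m\,\mathcal D\Gamma_k=\phi'(y_k)\,\mathcal D\beta_k+\gamma_k\int\omega(s)\big(\phi'(s)-\phi'(y_k)\big)\beta_k(\mathbf a(y^{k\to s}))\,ds.$$
Here $\int\omega(s)(\phi'(s)-\phi'(y_k))\,ds=1$ and $\partial_k\beta_k=\partial_k^2\tilde f$. By Lemma 5.1(a), the integral in the display therefore differs from $\beta_k(\mathbf a)$ by $O(m^{-1/2})$ in $L^2$. Since $\beta/\sqrt m$ is a block of $H$, (14) gives
$$\mathbb E\big\|\mathcal D\Gamma-\gamma\odot\beta(\mathbf a)/\sqrt m\big\|\to0.$$
Together with (13), (14) and Lemma 5.2, this proves the claim of Step 2.

*Step 3: the coordinates of $\bar\beta$.* Let $\bar J=\mathbb E_gJ(\mathbf a)$. Given all weights except $\mathbf v$, the coordinate $\bar\beta_j=\mathbf v^\top\bar Je_j$ has law $\mathcal N(0,\sigma_j^2)$, where $\sigma_j=\|\bar Je_j\|$. Write $\sigma_j^2$ as an expectation over two independent copies of $g$. Lemma 5.1(c) then gives $\sigma_j^2\to\chi(\rho^2)>0$ in $L^1$, uniformly in $j$ by symmetry. In particular, for $R\ge1$,

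$$\limsup_n\ \max_j\,\mathbb P(|\bar\beta_j|<1/R)=O(1/R).\tag{15}$$

For $\eta\in(0,1]$, let $\mathcal Z=\{j:|\bar\beta_j|\le\eta,\ |y_j^0|\le1\}$. With $\varphi(t)=\max(0,1-|t|/\eta)$,
$$\frac{|\mathcal Z|}m\ge\frac1m\sum_j\varphi(\bar\beta_j)\mathbf 1\{|y_j^0|\le1\}.$$
By the Poincaré inequality in $\mathbf v$, the right side has conditional variance at most $\|\bar J\|^2/(\eta^2m)$. Its conditional mean converges in probability to
$$\mathbb P(|y_1^0|\le1)\ \mathbb E_{\xi\sim\mathcal N(0,\chi(\rho^2))}\varphi(\xi).$$
This limit is at least $2c_1\eta$, for some $c_1>0$ independent of $\eta$. Thus

$$\mathbb P(|\mathcal Z|\ge c_1\eta m)\to1.\tag{16}$$

*Step 4: choosing $\gamma$.* Fix $R\ge2$ and take $\eta=R^{-5}$. The set
$$\mathcal A=\{j:|\zeta_j|\le R,\ |y_j^0|\le R,\ |\bar\beta_j|\ge1/R\}$$
is disjoint from $\mathcal Z$. On the event in (16), define
$$\gamma_j=\zeta_j/\bar\beta_j\quad(j\in\mathcal A),\qquad\gamma_j=-\frac1{|\mathcal Z|}\sum_{k\in\mathcal A}\gamma_k\quad(j\in\mathcal Z),\qquad\gamma_j=0\quad\text{otherwise}.$$
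Off that event, put $\gamma=0$. This vector is admissible.

On the event in (16), $|\gamma_j|\le R^2m/|\mathcal Z|$ for $j\in\mathcal Z$, so
$$\frac1m\|\gamma\odot\bar\beta-\zeta\|^2\le\frac2m\sum_{j\notin\mathcal A}\zeta_j^2+\frac{2R^4\eta^2m}{|\mathcal Z|}\le\frac2m\sum_{j\notin\mathcal A}\zeta_j^2+\frac2{c_1R}.$$
By (15) and Markov's inequality, $\limsup_n\max_j\mathbb P(j\notin\mathcal A)=O(1/R)$. By Cauchy–Schwarz and the fourth-moment assumption, the expectation of the first term has upper limit $O(R^{-1/2})$.

Combining this with Step 2, for every $t>0$,
$$\limsup_n\ \mathbb P\Big(\mathrm{dist}\big((0,\zeta p_+^\top/\sqrt m),\mathcal V\big)>t\Big)=O\big(t^{-2}R^{-1/2}\big).$$
The left side does not depend on $R$, and letting $R\to\infty$ proves the lemma. □
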